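# A Short Proof That Semi-Supervised Interpolation Helps in the Anticausal Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Janzing and Schölkopf (2015) studied the interpolation of an increasing function that links a cause to its effect. They showed that, if the density of the cause is uncorrelated with the slope or the logarithmic slope of this function, their semi-supervised methods improve the prediction of the cause from the effect, but not of the effect from the cause. They used one argument for a weighted squared loss and another for Bayesian surprise. We give a single elementary proof of both results, including the exact formulas for the total loss. Each interval between labelled points is assigned a cost, and the loss in a step is the cost added by splitting one interval. An algebraic identity then writes the excess loss over the supervised baseline as a nonnegative penalty minus a multiple of the relevant covariance. Neither continuity nor boundedness of the densities is needed.

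**Keywords:** semi-supervised learning, anticausal learning, independence of cause and mechanism, online interpolation, Bregman divergence

## 1. Introduction

Semi-supervised learning (SSL) uses the distribution of an input $X$ to improve the prediction of a label $Y$. Schölkopf et al. (2012) suggested that its success depends on the causal direction. If a cause is distributed independently of the mechanism acting on it, unlabelled causes reveal nothing about that mechanism. Unlabelled effects may, since the mechanism has shaped their distribution.

Information-Geometric Causal Inference makes this independence precise for deterministic relations (Daniušis et al., 2010), and Janzing et al. (2015, Section 4) proposed an interpolation rule based on it. Janzing and Schölkopf (2015), cited below as JS, proved performance guarantees for the following **interpolation problem**: *an unknown increasing bijection $f$ of $[0,1]$ is evaluated at random points $x_1,x_2,\dots$, and each $y_n=f(x_n)$ has to be predicted before it is revealed. Does it help to know the density of the $x_n$?*

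Their proofs are the only ones we know. For the squared loss, they rewrite predictions and errors as conditional expectations of derivatives and apply the law of total variance. For Bayesian surprise, they solve the supervised problem, transfer the solution by a change of coordinates, and use a projection theorem of information geometry.

Our proof needs none of these steps. It treats the two losses together, except for one short calculation for each, and the supervised baseline is just one value of a parameter. From JS we retain the summation over successive refinements, the use of Stirling's formula, and the idea of perturbing the baseline to first order. The remaining tools are classical and are credited where they appear.

Section 2 relates the covariances in the two causal directions, and Section 3 defines the methods. Section 4 states and proves the main results. Appendix A explains the corrections and implicit hypotheses that the statements printed in JS require.

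## 2. Covariances in Causal and Anticausal Direction

Let the cause $C$ and the effect $E=g(C)$ have densities $p_C,p_E$ that are positive almost everywhere on $[0,1]$. Here $g$ is an increasing bijection of $[0,1]$ such that $g$ and $g^{-1}$ are Lipschitz. This includes the diffeomorphisms of JS as well as piecewise linear maps. Integrals, variances and covariances refer to Lebesgue measure on $[0,1]$, whose density is $u\equiv1$. JS consider two postulates.

**Independence Assumption 1 (slope)** $\operatorname{Cov}[g',p_C]=0$.

**Independence Assumption 2 (logarithmic slope)** $\operatorname{Cov}[\log g',p_C]=0$.

Each forces the corresponding covariance in the other direction to be positive, because the two always have a positive sum.

**Lemma 1 (sum of the two covariances)** *If $g\neq\mathrm{id}$, then*

$$
\begin{aligned}
\operatorname{Cov}[g',p_C]+\operatorname{Cov}[(g^{-1})',p_E]&=\int p_C\,\frac{(g'-1)^2}{g'}>0,\\
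\operatorname{Cov}[\log g',p_C]+\operatorname{Cov}[\log (g^{-1})',p_E]&=\int (g'-1)\log g'>0 .
\end{aligned}
$$

**Proof** The first summands are $\int p_C(g'-1)$ and $\int(p_C-1)\log g'$. The substitution $e=g(c)$ turns $p_E\,de$ into $p_C\,dc$, $de$ into $g'\,dc$, and $(g^{-1})'$ into $1/g'$. So the second summands are $\int p_C(1/g'-1)$ and $\int(g'-p_C)\log g'$. Adding gives the identities. Both integrands are nonnegative, and positive almost everywhere on $\{g'\ne1\}$, a set of positive measure. ■

Under Assumption 2, the second identity is the one in Daniušis et al. (2010, Section 2).

## 3. Two Solutions of the Interpolation Problem

The triple $(X,Y,f)$ is $(C,E,g)$ in the causal direction and $(E,C,g^{-1})$ in the anticausal direction. Let $p$ be the density of $X$ and $F$ its distribution function. Independent draws $x_1,x_2,\dots$ from $p$ are almost surely distinct points of $(0,1)$ forming a dense set. We fix any sequence with these properties and put $y_n=f(x_n)$.

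The first $n$ points cut $[0,1]$ into a collection $\mathcal P_n$ of $n+1$ intervals. In step $n$, the point $x_n$ splits one interval $I=[l,r]\in\mathcal P_{n-1}$ into

$$J=[l,x_n]\quad\text{and}\quad K=[x_n,r].$$

For an interval $A$, we write $|A|$ for its length and $H(A)$ for the increment of a function $H$ over it. Thus $H(I)=H(J)+H(K)$.

Both methods have a parameter $s$, the weight given to the unlabelled data. The value $s=0$ is the supervised baseline. We put

$$w_s:=1+s(p-1),\qquad W_s(x):=\int_0^xw_s=sF(x)+(1-s)x .$$

### 3.1 Point Prediction with Squared Loss

The first method shifts the linear interpolant upwards if the average density is higher on $J$ than on $K$.

**Definition 1 (additive interpolation)** *For $s\in\mathbb R$, the prediction and the loss in step $n$ are*

$$
\begin{aligned}
\hat y_n^s&:=f(l)+\frac{|J|}{|I|}f(I)+s\,\frac{|J||K|}{|I|}\left(\frac{F(J)}{|J|}-\frac{F(K)}{|K|}\right),\\
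L_n(s)&:=\left(\frac1{|J|}+\frac1{|K|}\right)(y_n-\hat y_n^s)^2 .
\end{aligned}
$$

### 3.2 Probabilistic Prediction with Bayesian Surprise

The second method models the gaps $f(A)$ between the labels as Dirichlet distributed, with parameters $\lambda W_s(A)$ for some $\lambda>0$. Here the range of $s$ consists of the values for which $w_s>0$ almost everywhere. It is an interval containing $[0,1]$.

**Definition 2 (Dirichlet interpolation)** *The labels are assigned the density*

$$
\mathrm{pr}(y_1,\dots,y_n\mid x_1,\dots,x_n):=\Gamma(\lambda)\prod_{A\in\mathcal P_n}q(A),\qquad q(A):=\frac{f(A)^{\lambda W_s(A)-1}}{\Gamma(\lambda W_s(A))},
$$

*and the loss in step $n$ is the normalized surprise*

$$
L_n(s):=\lim_{\lambda\to\infty}-\frac1\lambda\log\mathrm{pr}(y_n\mid x_1,\dots,x_n,y_1,\dots,y_{n-1}).
$$

Lemma 2 below shows that this limit exists. For either method, the **total loss** is

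$$R(s):=\sum_{n=1}^\infty L_n(s).$$

For the surprise, this is the iterated limit used by JS, in which $\lambda$ tends to infinity before the number of steps does.

## 4. Performance of Semi-Supervised Interpolation

To each loss we attach two functions and one assumption:

| Loss | $d(a,b)$ | $\psi(b)$ | Independence Assumption |
|---|---|---|---|
| squared loss | $(a-b)^2$ on $\mathbb R^2$ | $2b$ | 1 |
| surprise | $a\log(a/b)-a+b$ on $(0,\infty)^2$ | $\log b$ | 2 |

In both cases $d$ is smooth, jointly convex and nonnegative, and it vanishes exactly when $a=b$. Expanding both sides verifies

$$d(a,b)=d(c,b)+d(a,c)-(a-c)\bigl(\psi(b)-\psi(c)\bigr).\tag{1}$$

This is the three-point identity for Bregman divergences (Chen and Teboulle, 1993). Put

$$D(v\|w):=\int d(v,w)\in[0,\infty].$$

For functions of integral one, this is $\operatorname{Var}(v-w)$ in the first case and relative entropy in the second. The following results hold for both losses.

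**Theorem 1 (total loss)** *The baseline loss $R(0)$ is finite, and for every $s$ in the range of the method,*

$$R(s)=D(w_s\|f')=R(0)+D(w_s\|u)-s\operatorname{Cov}[\psi(f'),p].\tag{2}$$

For the squared loss, (2) is Theorem 2 of JS:

$$R(s)=\operatorname{Var}(f'-sp)=\operatorname{Var}(f')+s^2\operatorname{Var}(p)-2s\operatorname{Cov}[f',p].$$

For the surprise, it contains their formulas (20) and (28). The next statement comprises their Corollary 2 and Theorem 4.

**Theorem 2 (only the anticausal direction benefits)** *Let the independence assumption attached to the loss hold.*

*(a) In the causal direction, $R(s)\ge R(0)$ for all $s$. The inequality is strict unless $s=0$ or $p$ is uniform, in which cases the method is the baseline.*

*(b) In the anticausal direction, if $g\ne\mathrm{id}$ and $D(p\|u)<\infty$, then $R(s)<R(0)$ for all sufficiently small $s>0$.*

The two conditions in (b) are left implicit by JS. If either fails, no $s>0$ improves on the baseline (Appendix A).

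### 4.1 Computing the Total Loss

Fix $s$, write $W=W_s$, and define the cost of an interval $A$ by

$$\Phi(A):=|A|\;d\!\left(\frac{W(A)}{|A|},\frac{f(A)}{|A|}\right).$$

**Lemma 2 (loss as the cost of a split)** $L_n(s)=\Phi(J)+\Phi(K)-\Phi(I)$.

**Proof** *Squared loss.* With $h=f-W$ we have $\Phi(A)=h(A)^2/|A|$. Definition 1 gives

$$y_n-\hat y_n^s=\frac{|K|\,h(J)-|J|\,h(K)}{|I|},$$

since the linear part of $W$ contributes nothing to the numerator. Therefore

$$L_n(s)=\frac{\bigl(|K|\,h(J)-|J|\,h(K)\bigr)^2}{|I||J||K|}=\frac{h(J)^2}{|J|}+\frac{h(K)^2}{|K|}-\frac{\bigl(h(J)+h(K)\bigr)^2}{|J|+|K|}.$$

*Surprise.* The joint density depends on $y_n$ only through $q(J)q(K)$. By Euler's beta integral, this product integrates over $y_n\in(f(l),f(r))$ to $q(I)$. Hence the conditional density of $y_n$ is $q(J)q(K)/q(I)$. Here $\Phi(A)=d(W(A),f(A))$, and Stirling's formula $\log\Gamma(z)=z\log z-z+o(z)$ gives

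$$-\frac1\lambda\log q(A)=\Phi(A)+W(A)\log\lambda-f(A)+o(1)\qquad(\lambda\to\infty).$$

Add this for $J$ and $K$ and subtract it for $I$. The terms $W(A)\log\lambda-f(A)$ cancel because increments are additive. ■

The first calculation is the energy increment of a linear interpolant, known in online learning from Kimber and Long (1995). See Geneson (2021, Lemma 2.3) for the midpoint case. The second is related to the large deviations of Dirichlet processes (Lynch and Sethuraman, 1987).

**Proof of Theorem 1** Since $\Phi([0,1])=d(1,1)=0$, Lemma 2 telescopes to

$$\sum_{n=1}^NL_n(s)=\sum_{A\in\mathcal P_N}\Phi(A)=\int d\!\left(\frac{W(A_N(x))}{|A_N(x)|},\frac{f(A_N(x))}{|A_N(x)|}\right)dx,\tag{3}$$

where $A_N(x)$ is the interval of $\mathcal P_N$ containing $x$.

We pass to the limit by a standard two-sided bound. Jensen's inequality gives $\Phi(A)\le\int_Ad(w_s,f')$, so (3) is at most $D(w_s\|f')$. Because the $x_n$ are dense, $A_N(x)$ shrinks to $x$, and the two difference quotients tend to $W'(x)=w_s(x)$ and $f'(x)$ for almost every $x$. By Fatou's lemma, the lower limit of (3) is at least $D(w_s\|f')$. This proves the first equality in (2).

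For the second, take $(a,b,c)=(w_s,f',1)$ in (1):

$$d(w_s,f')=d(1,f')+d(w_s,1)-s\,(p-1)\bigl(\psi(f')-\psi(1)\bigr).$$

The first and last terms on the right are integrable, since $f'$ and $1/f'$ are bounded. Integrating gives (2). ■

### 4.2 Comparing with the Baseline

**Proof of Theorem 2** (a) The covariance in (2) is zero, so $R(s)-R(0)=D(w_s\|u)$. This is positive unless $s(p-1)=0$ almost everywhere.

(b) The covariance in (2) is positive by Lemma 1, so it suffices to show that $D(w_s\|u)/s\to0$ as $s\downarrow0$. The function $d(\cdot,1)$ and its derivative vanish at $1$, hence $d(w_s,1)/s\to0$ pointwise. By convexity,

$$0\le d(w_s,1)/s\le d(p,1)\qquad(0<s\le1).$$

The right side is integrable by hypothesis, and dominated convergence applies. ■

**Remark 1** For both losses $d(a,1)\le(a-1)^2$. If $0<\operatorname{Var}(p)<\infty$, then (2) shows that every $s$ in the range of the method that lies strictly between $0$ and $\operatorname{Cov}[\psi(f'),p]/\operatorname{Var}(p)$ beats the baseline. If the covariance is zero, no $s$ does. Neither statement uses an independence assumption.

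### 4.3 The Gain at the Optimal Parameter

Theorem 3 of JS gives the size of the gain as $D(u\|w_s)$. Their Figure 3 and Eq. (30) show that the optimal parameter is meant. Identity (1) yields this result and its converse.

**Theorem 3 (optimal gain)** *Let $D(p\|u)<\infty$, and let $t\neq0$ be an interior point of the range of the method. Then $R(0)-R(t)=D(u\|w_t)$ if and only if $t$ minimizes $R$.*

**Proof** Integrating (1) with $(a,b,c)=(w_s,f',w_t)$ gives

$$R(s)-R(t)=D(w_s\|w_t)-(s-t)\kappa,\qquad\kappa:=\int(p-1)\bigl(\psi(f')-\psi(w_t)\bigr).\tag{4}$$

All terms are finite. For the squared loss, this holds because $p^2$ is integrable. For the surprise, $w_t$ is bounded away from zero, being a proper mixture of $u$ and some $w_{t'}>0$. Each integrand is therefore bounded in absolute value by a multiple of the integrable function $(1+p)\log(2+p)$.

As in the proof of Theorem 2(b), we have $0\le D(w_s\|w_t)=o(|s-t|)$ as $s\to t$ from either side. The dominating functions are now $d(w_{t\pm\varepsilon},w_t)/\varepsilon$ for a small fixed $\varepsilon>0$. So $t$ minimizes $R$ exactly when $\kappa=0$. By (4) at $s=0$, this is equivalent to $R(0)-R(t)=D(u\|w_t)$. ■

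## 5. Conclusions

Both performance results of JS come from formula (2). Giving weight $s$ to the unlabelled data incurs a penalty $D(w_s\|u)$, which does not involve the labels and is $o(s)$ when $D(p\|u)$ is finite. It also lowers the loss by $s$ times a covariance. Independence of cause and mechanism makes this covariance zero in the causal direction, and Lemma 1 then makes it positive in the anticausal direction.

Like the original results, ours concern two particular families of predictors and a noiseless relation. We have not addressed the separate question of choosing $s$ from the data.

## Appendix A. Relation to the Statements Printed in JS

**Two misprints.** Definition 6 of JS has the factor $x_i^\circ-x_n=-|J|$ where our Definition 1 has $|J|$. The positive sign is the one in their verbal description and in their Eq. (23), on which their proof rests. Their Lemmas 17 and 18 omit the normalization $1/\lambda$ of their Eq. (20), which we include.

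**Admissibility.** For the additive method, JS allow only those $s$ for which $\hat y_n^s\in(f(l),f(r))$. Our results need no such restriction. If $p\le M$ and $f'\ge m>0$, every $0\le s<m/M$ is admissible in all steps. Indeed, the correction to $\hat y_n^0$ has absolute value at most $sM\min(|J|,|K|)$, while $\hat y_n^0$ is at distance at least $m\min(|J|,|K|)$ from both $f(l)$ and $f(r)$.

**The conditions in Theorem 2(b) are necessary.** If $g=\mathrm{id}$, the covariance in (2) vanishes and $R(s)\ge R(0)$. Suppose instead that $D(p\|u)=\infty$, and let $s>0$. As $z\to\infty$, the ratio $d(1+s(z-1),1)/d(z,1)$ tends to $s^2$ for the squared loss and to $s$ for the surprise. Since $d(p,1)$ is bounded wherever $p$ is bounded, it follows that $D(w_s\|u)=\infty$, and so $R(s)=\infty$.

**The restrictions in Theorem 3 are necessary.** Theorem 3 of JS is printed without a condition on $s$. Our Theorem 3 shows that its formula fails at every nonzero interior parameter that is not optimal.

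It can also fail at an optimal endpoint. For the surprise, take $p(x)=2x$ and $f'(x)\propto e^{kx}$. The range of $s$ is $[-1,1]$, and (2) reads

$$R(s)-R(0)=D(w_s\|u)-sk/6 .$$

The convex function $s\mapsto D(w_s\|u)$ has left derivative $\int(2x-1)\log(2x)\,dx=1/2$ at $s=1$. Hence $s=1$ is optimal for all $k\ge3$. The gain $k/6-D(p\|u)$ depends on $k$, whereas $D(u\|w_1)$ does not.
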